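# Half-Quadratic Splitting Solves the Sharpness-Aware LASSO with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware deep unfolding networks (SADUNs) are motivated by minimizing the largest value of a regularized loss on a ball of radius $\rho$. We ask which reconstruction solves this problem. For the $\ell_1$, group and nuclear norms, the answer is, up to an explicit error, the data-step output of half-quadratic splitting (HQS) at a finite penalty. If the data term is $L$-smooth, the error is at most $L\rho^2/2$, plus a term that vanishes when the dual ball has no edges. In that case HQS is exact for denoising at every radius. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm improves the constant $1/2$ for the LASSO unless P = NP. Reaching the constant $1/128$ is NP-hard without that hypothesis. We also show that exact minimizers lose sparsity, and that the fixed points of the SADUN recursion are displaced in the direction opposite to a near-optimal one.

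## 1 Introduction

Linear inverse problems are commonly solved by minimizing a data term plus a norm that encodes sparsity or low rank. The standard example is the LASSO. Deep unfolding networks (DUNs) turn its solvers into trainable layers (Gregor & LeCun, 2010).

SADUNs (Anonymous, n.d.) bring Sharpness-Aware Minimization (SAM) (Foret et al., 2021) into this setting. Their formulation is unusual: the adversary moves the reconstruction itself, and the nonsmooth prior lies inside the maximum. The SADUN paper studies the recovery error of its iterates. It leaves aside a basic question: **where is the minimizer of this sharpness-aware objective, and how well can it be computed?**

The closest earlier work falls into three groups. Work on **SAM** studies smooth losses, through the curvature that SAM penalizes (Wen et al., 2023) or the accuracy of its iterates (Si & Yun, 2023; Adly & Le, 2026). It does not cover a minimizer at a kink, where sharpness has order $\rho$. In **robust optimization**, the objective is called the robust regularization, and it is semidefinite representable for strictly convex quadratics (Lewis & Pang, 2009). The known equivalences between robustness and the LASSO perturb the sensing matrix instead (Xu et al., 2010; Bertsimas & Copenhaver, 2018). Work on **inapproximability** treats the maximization of convex quadratics (Briët et al., 2017; Bhattiprolu et al., 2019). This resembles evaluating our objective at zero data, where the minimizer is trivially zero. It does not show that a good reconstruction is hard to find.

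Our contributions are the following.

- **An identification of the minimizer.** The bias of HQS at a finite penalty is a near-optimal sharpness-aware correction. We bound its error at every radius and characterize the norms for which our value formula is exact in denoising.
- **A matching computational lower bound.** Under the Small-Set Expansion Hypothesis, the constant in the error $L\rho^2/2$ is optimal among all polynomial-time algorithms.
- **Loss of sparsity.** An exact minimizer can vanish only where the gradient of the data term at the HQS solution is small.
- **A correction to SADUNs.** Their fixed points typically have error of order $\rho$. Reversing and rescaling the displacement leaves $O(\rho^2)$ plus the edge term.

## 2 Background and Preliminaries

### 2.1 LASSO and Half-Quadratic Splitting (HQS)

Write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Let $F=f+g$ on $\mathbb R^n$, where $g$ is a norm. The data term $f$ is differentiable and bounded below, and for constants $0\le\mu\le L$ with $L>0$ it satisfies

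$$\tfrac\mu2\|d\|^2\le f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le\tfrac L2\|d\|^2. \tag{1}$$

The LASSO has $f(x)=\frac12\|Ax-y\|^2$, $g=\lambda\|\cdot\|_1$ and $L=\|A\|^2$.

HQS (Geman & Yang, 1995) minimizes $f(x)+g(z)+\|x-z\|^2/(2\tau)$ by alternating

$$x\leftarrow\operatorname{prox}_{\tau f}(z),\qquad z\leftarrow\operatorname{prox}_{\tau g}(x). \tag{2}$$

### 2.2 Sharpness-Aware Minimization and SADUNs

For $\rho>0$, define

$$F_\rho(x)=\max_{\|\epsilon\|\le\rho}F(x+\epsilon),\qquad \operatorname{gap}(x)=F_\rho(x)-\min F_\rho. \tag{3}$$

Equations (14) and (16) of the SADUN paper give the recursion

$$\begin{aligned}
u^{(t)}&=x^{(t)}+\epsilon^{(t)}-\alpha\nabla f(x^{(t)}+\epsilon^{(t)}),\\
x^{(t+1)}&=\operatorname{prox}_{\alpha g}(u^{(t)})-\epsilon^{(t)},\\
\epsilon^{(t+1)}&=c^{(t)}\big(u^{(t)}-\operatorname{prox}_{\alpha g}(u^{(t)})\big).
\end{aligned} \tag{4}$$

Here $\alpha>0$, and $c^{(t)}\ge0$ depends on the normalization. The pseudocode in that paper differs from this derivation: it adds the perturbation twice and reverses the sign of the residual. Our statements about SADUNs concern (4).

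### 2.3 Norms and Their Dual Balls

Let $K=\partial g(0)$, so that $g(x)=\max_{s\in K}\langle s,x\rangle$. The subdifferential $\partial g(x)$ is the face of $K$ on which this maximum is attained. Put

$$R=\max_{s\in K}\|s\|,\qquad V(m)=\sqrt{R^2-\|m\|^2}.$$

**Definition 1** (Inscribed norm)**.** *The norm $g$ is inscribed if every extreme point of $K$ has length $R$. Its edge parameter $\omega$ is half the supremum of the lengths of the one-dimensional faces of $K$, or $0$ if there are none.*

| Prior, with weight $\lambda$ | $R$ | $\omega$ |
|---|---|---|
| $\ell_1$ on $\mathbb R^n$ | $\lambda\sqrt n$ | $\lambda$ |
| Group norm, $b$ disjoint groups of size at least 2 (including $\ell_1$ on $\mathbb C^b$) | $\lambda\sqrt b$ | $0$ |
| Nuclear norm on $\mathbb R^{p\times q}$, $p<q$ | $\lambda\sqrt p$ | $0$ |
| Nuclear norm on $\mathbb R^{p\times p}$ | $\lambda\sqrt p$ | $\lambda$ |

Table 1: Some inscribed norms.

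The table and the next two properties are verified in Appendix A.1.

**Property 1.** *If $\|m\|<R$, $\rho=\tau V(m)$ and $\|\epsilon\|\le\rho$, then for every $z$,*

$$g(z+\tau m+\epsilon)\le g(z)+\tau R^2+\langle m,\epsilon\rangle.$$

**Property 2.** *If $g$ is inscribed, then for all $x,c\in\mathbb R^n$ and $m\in K$,*

$$\max_{s\in K}\{\langle s,x\rangle+\rho\|c+s\|\}\ge\langle m,x\rangle+\rho\sqrt{(V(m)^2-\omega^2)_+}.$$

## 3 Our Splitting Formulation of Sharpness-Aware Minimization

We replace the minimax problem by the minimization of the convex, coercive function

$$Q(x,z)=f(x)+g(z)+R\sqrt{\|x-z\|^2+\rho^2}. \tag{5}$$

### 3.1 Bounding $F_\rho$ from Above with Property 1

To any pair $(x,z)$ associate

$$\tau=\sqrt{\|x-z\|^2+\rho^2}\,/R,\qquad m=(x-z)/\tau. \tag{6}$$

Then $\rho=\tau V(m)$, $Q=f(x)+g(z)+\tau R^2$ and $\nabla_xQ=\nabla f(x)+m$. Adding Property 1 to the upper bound in (1) gives

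$$F_\rho(x)\le Q(x,z)+\rho\|\nabla_xQ(x,z)\|+\tfrac L2\rho^2. \tag{7}$$

A pair $(\hat x,\hat z)$, with associated $(\tau,\hat m)$, minimizes $Q$ exactly when

$$\hat m=-\nabla f(\hat x)\in\partial g(\hat z). \tag{8}$$

These are the fixed-point equations of (2). Conversely, a fixed point of (2) with $\hat m=(\hat x-\hat z)/\tau$ and $V(\hat m)>0$ minimizes $Q$ at the radius $\rho=\tau V(\hat m)$. Since $g(\hat z)=\langle\hat m,\hat z\rangle$, the minimum value is

$$Q^\star=f(\hat x)+\langle\hat m,\hat x\rangle+\rho V(\hat m). \tag{9}$$

### 3.2 Bounding $F_\rho$ from Below with Property 2

Let $g$ be inscribed. Given $s\in K$, choose $\epsilon$ of length $\rho$ aligned with $\nabla f(x)+s$. By (1),

$$F_\rho(x)\ge f(x)+\langle s,x\rangle+\rho\|\nabla f(x)+s\|+\tfrac\mu2\rho^2.$$

Maximizing over $s$ and applying Property 2 gives, for every $x$ and every $m\in K$,

$$F_\rho(x)\ge f(x)+\langle m,x\rangle+\rho\sqrt{(V(m)^2-\omega^2)_+}+\tfrac\mu2\rho^2. \tag{10}$$

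### 3.3 A Summary of the Method

The resulting method is HQS with one scalar update, in the manner of Huber's concomitant scale estimate (Huber, 1981).

> **Algorithm 1** HQS at a prescribed radius
>
> **Input:** $f,g,\rho$. Set $z=0$ and $\tau=\rho/R$.
>
> **repeat**
> 1. Data step: $x\leftarrow\operatorname{prox}_{\tau f}(z)$.
> 2. Prior step: $z\leftarrow\operatorname{prox}_{\tau g}(x)$.
> 3. Scale step: $\tau\leftarrow\sqrt{\|x-z\|^2+\rho^2}/R$.
>
> **Output:** $x$, the result of the data step.

Each step finds the unique minimizer, in one variable, of

$$f(x)+g(z)+\frac{\|x-z\|^2+\rho^2}{2\tau}+\frac{\tau R^2}2.$$

The iterates are bounded and have $\tau\ge\rho/R$. A sweep is continuous and strictly decreases this function except at fixed points. Every limit point is therefore a fixed point and satisfies (8).

Approximate solutions also suffice. Since $Q(\cdot,z)$ is $(L+R/\rho)$-smooth, $Q(x,z)\le Q^\star+\varepsilon$ implies $\|\nabla_xQ\|^2\le2(L+R/\rho)\varepsilon$ in (7). For the LASSO, convex programming thus attains the guarantee below, to any tolerance, in polynomial time.

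## 4 Theoretical Results

**Assumption 1** (Basic Assumption)**.** *The data term is as in Section 2.1, and $g$ is inscribed.*

Throughout, $(\hat x,\hat z)$ minimizes $Q$, the quantities $\tau,\hat m$ are given by (6), and $\hat V=V(\hat m)$.

**Theorem 1** (HQS is sharpness-aware)**.** *Under Assumption 1, let $\Delta=\min\{\omega\rho,\omega^2\tau\}$. For every $\rho>0$,*

$$Q^\star+\tfrac\mu2\rho^2-\Delta\le\min F_\rho\le F_\rho(\hat x)\le Q^\star+\tfrac L2\rho^2.$$

*In particular, $\operatorname{gap}(\hat x)\le\frac{L-\mu}2\rho^2+\Delta$.*

No incoherence, sparsity or small-radius condition is needed. For the real LASSO, $\Delta$ is at most a fraction $\lambda^2/\hat V^2$ of the term $\rho\hat V$ in (9). This fraction is $O(1/n)$ when $\|\hat m\|/R$ is bounded away from one.

**Theorem 2** (Exactness)**.** *Let $g$ be any norm and $f(x)=\frac12\|x-y\|^2$. The identity $\min F_\rho=Q^\star+\rho^2/2$ holds for all $y$ and $\rho$ if and only if $g$ is inscribed and $\omega=0$. In that case $\hat x$ minimizes $F_\rho$.*

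**Theorem 3** (Loss of sparsity)**.** *Under Assumption 1, let $g$ be the $\ell_1$ or group norm. If a minimizer of $F_\rho$ vanishes on a set $Z$ of coordinates or groups, respectively, then*

$$\|\hat m_Z\|^2\le\omega^2+(L-\mu)\rho\hat V+\tfrac14(L-\mu)^2\rho^2.$$

*If $\omega=0$ and $x^\star$ minimizes $F$, then for all small $\rho$, every minimizer of $F_\rho$ is nonzero on every group on which $\nabla f(x^\star)$ is nonzero.*

For a minimizer $x^\star$ of $F$, write

$$m^\star=-\nabla f(x^\star),\qquad V_\star=V(m^\star),\qquad W=\max_{s\in\partial g(x^\star)}\|s-m^\star\|.$$

**Theorem 4** (The SADUN displacement)**.** *Under Assumption 1, every fixed point of (4) has $x=x^\star-\sigma m^\star$ for some minimizer $x^\star$ and some $\sigma\ge0$. Moreover $W\ge V_\star$. If $V_\star>0$, then*

$$\operatorname{gap}(x^\star-\sigma m^\star)\ge\rho(W-V_\star)+\frac\sigma2(W^2-V_\star^2)-\frac{LR^2}{V_\star^2}\rho^2,$$

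$$\operatorname{gap}\Big(x^\star+\frac\rho{V_\star}m^\star\Big)\le\frac{\omega^2}{V_\star}\rho+\frac{LR^2}{V_\star^2}\rho^2.$$

For the $\ell_1$ and group norms,

$$W^2-V_\star^2=2\sum_{G:\,x^\star_G=0}\|m^\star_G\|\,(\lambda+\|m^\star_G\|).$$

Thus $W>V_\star$ unless the gradient vanishes on every inactive group. The first-order expansion of $F$ gives $F_\rho(x^\star)=F(x^\star)+\rho W+o(\rho)$. Comparing with (12) below, when $W>V_\star$ and $\rho$ is small, the normalized fixed point ($\sigma=\rho/\|m^\star\|$) has a larger sharpness-aware loss than $x^\star$ itself. This does not contradict the PSNR gains reported for trained networks of finite depth.

For the LASSO, Theorem 1 gives $\operatorname{gap}(\hat x)\le\frac12L\rho^2+\lambda\rho$. Our last theorem shows that the constant $\frac12$ is optimal under the Small-Set Expansion Hypothesis (SSEH) of Raghavendra & Steurer (2010), whose precise form is recalled in Appendix A.5.

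**Theorem 5** (Optimality)**.** *Fix $c\ge0$. Suppose a deterministic polynomial-time algorithm, given rational LASSO data $A,y,\lambda,\rho^2$, always returns $x$ with*

$$\operatorname{gap}(x)\le c\,L\rho^2+\lambda\rho.$$

*(a) If $c\le1/128$, then P = NP.*

*(b) If $c<1/2$ and SSEH holds, then P = NP.*

*Both statements persist for inputs restricted to $L\rho/R\le c_0$, for any fixed $c_0>0$.*

## 5 Worked Examples

### 5.1 Denoising

Let $f(x)=\frac12\|x-y\|^2$, and let $g$ be inscribed with $\omega=0$. Solving (8) gives

$$\hat x=\frac{\operatorname{prox}_{(1+\tau)g}(y)+\tau y}{1+\tau},\qquad\rho=\tau V(y-\hat x).$$

By Theorem 2, the exact sharpness-aware denoiser thresholds more strongly and then mixes the noisy input back in.

### 5.2 One Complex Coefficient

Take $F(x)=\frac12|x-\frac34|^2+|x|$ on $\mathbb C$ and $\rho=\frac15$. Then $x^\star=0$, $\hat m=\frac35$ and $\tau=\frac14$.

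| Reconstruction | $x$ | $F_\rho(x)$ | gap |
|---|---|---|---|
| Normalized SADUN fixed point | $-0.200$ | $1.061$ | $0.611$ |
| Ordinary minimizer | $0$ | $0.651$ | $0.201$ |
| Reversed displacement (Theorem 4) | $0.227$ | $0.479$ | $0.029$ |
| HQS | $0.150$ | $\mathbf{0.450}$ | $\mathbf 0$ |

Table 2: Values computed analytically and rounded.

## 6 Further Thoughts for Nonconvex Priors

Penalties such as SCAD (Fan & Li, 2001) are an $\ell_1$ norm minus a smooth function. Moving the smooth part into $f$ preserves (1), possibly with $\mu<0$. Theorem 1 still holds, with $\Delta=\omega\rho$ and $\inf F_\rho$ in place of $\min F_\rho$, whenever $Q$ has a global minimizer.

Indeed, (7) and (10) do not use convexity of $f$. Given $x$, minimize $Q(x,\cdot)$ and define $m$ by (6). Then $m\in\partial g(z)$, so $Q(x,z)=f(x)+\langle m,x\rangle+\rho V(m)$. Now (10) gives $F_\rho(x)\ge Q^\star+\frac\mu2\rho^2-\omega\rho$.

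## 7 Conclusion and Future Works

For the standard sparse and low-rank priors, HQS at a finite penalty solves the sharpness-aware problem up to an explicit error. For the LASSO, the curvature term in this error is optimal in polynomial time, assuming SSEH and P ≠ NP. Our results do not cover total variation or general learned priors. We also leave open whether the constant $1/2$ is optimal assuming only P ≠ NP.

## References

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoret. Comput. Sci.*, 1996.

Anonymous. SADUNs: Sharpness-aware deep unfolding networks for image restoration. Manuscript under review, n.d.

P. Austrin, T. Pitassi, and Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. *APPROX*, 2012. arXiv:1109.4910.

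B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Inform. and Comput.*, 1995.

D. Bertsimas and M. Copenhaver. Characterization of the equivalence of robustification and regularization in linear and matrix regression. *European J. Oper. Res.*, 2018.

V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425. Conference version in *SODA*, 2019.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

L. Dubins. On extreme points of convex sets. *J. Math. Anal. Appl.*, 1962.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 2001.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

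D. Geman and C. Yang. Nonlinear image recovery with half-quadratic regularization. *IEEE Trans. Image Process.*, 1995.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

P. Huber. *Robust Statistics*. Wiley, 1981.

A. Lewis and C. H. J. Pang. Lipschitz behavior of the robust regularization. *SIAM J. Control Optim.*, 2009.

H. Lin, V. Mirrokni, and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 1995.

P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

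H. Xu, C. Caramanis, and S. Mannor. Robust regression and Lasso. *IEEE Trans. Inform. Theory*, 2010.

## A Appendix

### A.1 Proofs for Section 2.3

**Table 1.** For the $\ell_1$ and group norms, $K$ is a product of balls of radius $\lambda$. Its faces are products of points and whole balls, which gives the first two rows.

For the nuclear norm, $K$ is the operator-norm ball of radius $\lambda$. A matrix in $K$ with $j$ singular values below $\lambda$ can be perturbed within $K$ in every direction of a $j\times(q-p+j)$ block. Extreme points therefore have $j=0$. Edges require $j=1$ and $p=q$, and then have length $2\lambda$.

**Property 1.** Since $\|\tau m\|^2+\|\epsilon\|^2\le\tau^2R^2$,

$$g(z+\tau m+\epsilon)-g(z)\le R\|\tau m+\epsilon\|\le\frac{\tau R^2}2+\frac{\|\tau m+\epsilon\|^2}{2\tau}\le\tau R^2+\langle m,\epsilon\rangle.$$

**Property 2.** We use the classical description of extreme points of a slice (Dubins, 1962). Maximize $\langle\cdot,x\rangle$ over $\{s\in K:\langle c,s\rangle=\langle c,m\rangle\}$, and let $m'$ be a maximizer that is an extreme point of this set.

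The face of $K$ containing $m'$ in its relative interior has dimension at most one. Otherwise the slice would contain a segment centered at $m'$. Hence $m'=\mathbb Es$, where $s$ takes at most two values, both extreme in $K$ and at distance at most $2\omega$.

The variable $u=\|c+s\|$ has variance at most $\omega^2$, and

$$\mathbb Eu^2=\|c\|^2+2\langle c,m\rangle+R^2=V(m)^2+\|c+m\|^2.$$

So $\mathbb Eu\ge\sqrt{(V(m)^2-\omega^2)_+}$. Also $\mathbb E\langle s,x\rangle\ge\langle m,x\rangle$. The maximum over $K$ is at least the expectation. □

### A.2 Proofs for Theorems 1 and 3

**Step 1: Two-Sided Bound.** The upper bound in Theorem 1 is (7) with $\nabla_xQ=0$. By (8), $\hat x$ minimizes $f+\langle\hat m,\cdot\rangle$. Apply (10) with $m=\hat m$, and use (9) together with

$$V-\sqrt{(V^2-\omega^2)_+}\le\min\{\omega,\omega^2/V\}\qquad(V>0). \tag{11}$$

Since $\rho/\hat V=\tau$, this proves the lower bound.

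**Step 2: Zero Sets.** Let a minimizer $x$ of $F_\rho$ vanish on $Z$. Obtain $m\in K$ from $\hat m$ by setting the entries in $Z$ to zero. Then $\langle m,x\rangle=\langle\hat m,x\rangle$ and $V(m)^2=\hat V^2+\|\hat m_Z\|^2$. Combining (9), (10) and $F_\rho(x)\le Q^\star+\frac L2\rho^2$ gives

$$\sqrt{(\hat V^2+\|\hat m_Z\|^2-\omega^2)_+}\le\hat V+\tfrac12(L-\mu)\rho.$$

Squaring proves the inequality in Theorem 3.

**Step 3: Small Radii.** As $\rho\to0$, Theorem 1 gives $F(\hat x)\le F_\rho(\hat x)\le F_\rho(x^\star)+o(1)\to F(x^\star)$. The standard inequality for smooth convex functions gives

$$\tfrac1{2L}\|\hat m-m^\star\|^2\le f(\hat x)-f(x^\star)+\langle m^\star,\hat x-x^\star\rangle\le F(\hat x)-F(x^\star).$$

Thus $\hat m\to m^\star$. When $\omega=0$, the bound from Step 2 tends to zero. For small $\rho$, the set $Z$ therefore contains no group with $m_G^\star\ne0$. □

### A.3 Proof for Theorem 2

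Sufficiency is Theorem 1 with $\mu=L=1$.

For necessity, take $m\in\operatorname{int}K$, $y=2m$ and $\rho=V(m)$. The pair $(m,0)$ satisfies (8) with $\tau=1$, so the assumed identity reads $\min F_\rho=\frac32R^2$.

We have $F_\rho(x)=\max\{\frac12\|x+\epsilon-y\|^2+\langle s,x+\epsilon\rangle\}$ over $\|\epsilon\|\le\rho$ and $s\in K$. At $x=m$ the expression in braces equals

$$\|m\|^2+\|\epsilon\|^2+\tfrac12\|s\|^2-\tfrac12\|s-m-\epsilon\|^2\le\tfrac32R^2.$$

Hence $m$ minimizes $F_\rho$, and every maximizing pair has $\|s\|=R$, $\epsilon=s-m$ and $\|\epsilon\|=\rho$. The $x$-gradient at such a pair is $2(s-m)$. Danskin's theorem now gives

$$m\in\operatorname{conv}\{s\in K:\|s\|=R,\ \|s-m\|=V(m)\}.$$

By Carathéodory's theorem and compactness, this extends to all $m\in K$.

Taking $m$ extreme shows that $g$ is inscribed. If $K$ had an edge, every relative interior point of it would be equidistant from the two endpoints, which is impossible. □

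### A.4 Proof for Theorem 4

**Step 1: Fixed Points.** At a fixed point of (4), the point $x+\epsilon$ is fixed by the proximal gradient map, so it is a minimizer $x^\star$. The residual $u-\operatorname{prox}_{\alpha g}(u)$ equals $\alpha m^\star$. Thus $\epsilon=\sigma m^\star$ with $\sigma\ge0$.

**Step 2: Their Loss.** Every extreme point $s$ of the face $\partial g(x^\star)$ has length $R$. Hence $v=s-m^\star$ satisfies $\|v\|^2=V_\star^2-2\langle v,m^\star\rangle$. Since $m^\star$ is an average of such points $s$, we get $W\ge V_\star$.

Now let $V_\star>0$, and choose such a $v$ with $\|v\|=W$. As $v\in\partial F(x^\star)$, the perturbation $\rho v/W$ gives

$$F_\rho(x^\star-\sigma m^\star)\ge F(x^\star)+\rho W+\tfrac\sigma2(W^2-V_\star^2). \tag{12}$$

**Step 3: The Reversed Point.** Put $\tau_\star=\rho/V_\star$ and $d=\tau_\star m^\star+\epsilon$ with $\|\epsilon\|\le\rho$. Then $\|d\|^2\le2\tau_\star^2R^2$. Property 1 and (1) give

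$$F_\rho(x^\star+\tau_\star m^\star)\le F(x^\star)+\rho V_\star+L\tau_\star^2R^2. \tag{13}$$

Subtracting (13) from (12) proves the first bound. By (10) with $m=m^\star$ and (11), $\min F_\rho\ge F(x^\star)+\rho V_\star-\rho\omega^2/V_\star$. Together with (13), this proves the second. □

### A.5 Proof for Theorem 5

We use three published results.

**Fact 1** (Bhattiprolu et al., 2019, Theorem 3.1 with $r=1$ and Eq. (6) in the arXiv version, building on Briët et al., 2017)**.** There is a polynomial-time map from 3-CNF formulas to rational orthogonal projections $P\in\mathbb R^{p\times p}$ with the following properties. If the formula is satisfiable, then $Ph=h$ for some $h\in\{\pm1\}^p$. Otherwise $\|Ph\|_1\le0.8\sqrt p\,\|h\|$ for all $h$.

**Fact 2** (Raghavendra et al., 2012, as formulated by Austrin et al., 2012, Conjecture 2.19 in the arXiv version)**.** SSEH is equivalent to the following statement. For every positive integer $q$ and all $\varepsilon,\gamma'>0$, it is NP-hard to distinguish regular graphs of these two kinds:

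- *Yes:* the vertices split into $q$ equal sets, each with edge expansion at most $2\varepsilon$.
- *No:* every set of density $\beta$ has edge expansion at least $1-(\Gamma_{1-\varepsilon/2}(\beta)+\gamma')/\beta$.

Here $\Gamma_r(\beta)$ is the probability that two standard Gaussians with correlation $r$ both lie below their $\beta$-quantile. For fixed $r<1$, it is $o(\beta)$ as $\beta\to0$. NP-hardness refers to many-one reductions.

**Fact 3** (Beigel et al., 1995; Ogihara, 1995; Agrawal & Arvind, 1996)**.** Fix $N$. Suppose a polynomial-time algorithm, given any $N$ formulas, outputs a vector in $\{0,1\}^N$ different from their satisfiability vector. Then P = NP.

Passing from small-set expansion to quadratic forms is a known idea (Barak et al., 2012), and Lin et al. (2026) use SSEH for sparse least squares. The following lemma supplies what we need in addition: it extracts information from an approximate minimizer of $F_\rho$ without evaluating $F_\rho$.

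#### A.5.1 A Family of LASSO Instances

Take rationals $0<\delta\le2/5$ and $0<t\le1$, with $k=\delta n$ an integer. Let $B$ be a rational matrix with $n$ columns, $\|B\|\le1$ and $B\mathbf1=0$. Put $U=\sqrt{\delta(1-\delta)n}\le\sqrt n/2$ and

$$A=\begin{pmatrix}B\\ \mathbf1^\top/n\end{pmatrix},\qquad y=\begin{pmatrix}0\\-(\frac12-\delta)n\end{pmatrix},\qquad\lambda=\tfrac12,\qquad\rho=tU.$$

Then $L\le1$ and $L\rho/R\le t$. For $S\subseteq[n]$, let $v_S=\mathbf1_S-\delta\mathbf1$.

**Lemma 1.** *Suppose $\operatorname{gap}(x)\le c\rho^2+\lambda\rho$, and put $a=2x/t^2$. Let $S$ be a random $k$-set with $B\,\mathbb E\mathbf1_S=0$, and let $w\in[-1,1]^n$ satisfy $Bw=0$. Then*

$$\mathbb E\big[\langle v_S,a\rangle+\|B\mathbf1_S\|^2\big]\le\max_{|T|=k}\big[\langle v_T,w\rangle+\|B\mathbf1_T\|^2\big]+2c(1-\delta)k+\xi n, \tag{14}$$

*where $\xi=41t^{1/3}+3/n+1/(t\sqrt n)$.*

*Proof.* Write $\bar z=\mathbf1^\top z/n$. Direct expansion gives

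$$F(z)=\tfrac12\|y\|^2+\tfrac12\|Bz\|^2+\tfrac12\bar z^2+\max_{T\subseteq[n]}\langle v_T,z\rangle,$$

$$\|v_T\|^2=U^2+(1-2\delta)(|T|-k). \tag{15}$$

Define $\Psi=\frac2{t^2}\big(F_\rho-\frac12\|y\|^2-tU^2\big)$. The hypothesis becomes $\Psi(x)\le\min\Psi+2cU^2+U/t$.

**Step 1: Lower Bound at $x$.** The perturbation $tv_S$ has length $\rho$. Since $B\,\mathbb Ev_S=0$, we have $\mathbb E\|B(x+tv_S)\|^2\ge t^2\,\mathbb E\|B\mathbf1_S\|^2$. Averaging $F(x+tv_S)$, with the choice $T=S$, shows that $\Psi(x)$ is at least the left side of (14).

**Step 2: A Competitor.** Let $x'=-t(\frac12-\delta)\mathbf1+\frac{t^2}2w$. By convexity, $F_\rho(x')$ is attained at some $z=x'+te$ with $\|e\|=U$. There $Bz=tBe$ and $|\bar z|\le3t/2$. By (15), for every $T$,

$$\langle v_T,z\rangle=tU^2-\tfrac t2\|e-v_T\|^2+\tfrac{t^2}2\langle v_T,w\rangle.$$

For a maximizing $T$ we therefore have

$$\Psi(x')\le\langle v_T,w\rangle+\|Be\|^2-\|e-v_T\|^2/t+3.$$

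**Step 3: Restoring the Cardinality.** Write $\|e-v_T\|=u^2\sqrt n$ with $u\ge0$. Since $\|e\|+\|v_T\|\le\frac32\sqrt n$, we have $u^2\le\frac32$. From (15) and $1-2\delta\ge\frac15$, we also get $\big||T|-k\big|\le9u^2n$.

Add or remove elements to turn $T$ into a $k$-set $T'$. Then $|\langle v_T-v_{T'},w\rangle|\le9u^2n$ and $\|e-v_{T'}\|\le(u^2+3u)\sqrt n$. Both $e$ and $v_{T'}$ have length at most $\sqrt n/2$, so

$$\|Be\|^2\le\|B\mathbf1_{T'}\|^2+(u^2+3u)n.$$

As $10u^2+3u\le16u$, we obtain

$$\min\Psi\le\langle v_{T'},w\rangle+\|B\mathbf1_{T'}\|^2+(16u-u^4/t)n+3.$$

The factor $16u-u^4/t$ is positive only if $u<(16t)^{1/3}$, so it is at most $41t^{1/3}$. Combining this with Step 1 and the hypothesis proves (14). □

We can make $\xi$ smaller than any given constant by first fixing a small $t\le c_0$ and then taking $n$ large.

#### A.5.2 Proof for $c\le1/128$

Take $P$ from Fact 1. In the unsatisfiable case, every $h\in[-1,1]^p$ satisfies $\|Ph\|^2\le\|P(Ph)\|_1\le0.8\sqrt p\,\|Ph\|$, and hence $\|Ph\|^2\le0.64p$. This bound and the satisfiable-case property both survive taking direct sums of copies of $P$. We may therefore assume that $p$ is large and divisible by 5.

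Set $n=4p$, $\delta=2/5$ and $k=8p/5$. For $z=(z_1,z_2,z_3,z_4)$ with $z_i\in\mathbb R^p$, define

$$Bz=\tfrac12\big(P(z_1-z_2),\,P(z_1-z_2)\big).$$

Let $j(T)$ count the elements of $T$ among the first $2p$ coordinates. Then $\|B\mathbf1_T\|^2\le j(T)/2$ always holds, and $\|B\mathbf1_T\|^2\le0.32p$ holds in the unsatisfiable case.

Choose $\xi<1/4000$, so that the last two terms of (14) sum to less than $0.016p$. Run the algorithm. Let $\theta$ be the mean of $a$ on the second half of the coordinates minus its mean on the first half. If $j(S)=j$ is constant and $\mathbb E\mathbf1_S$ is constant on each half, then $B\,\mathbb E\mathbf1_S=0$ and

$$\mathbb E\langle v_S,a\rangle=-\theta(j-4p/5).$$

**Satisfiable case.** Let $Ph=h$ with $h\in\{\pm1\}^p$. On the first half, let $\mathbf1_S$ be $\frac12(\mathbf1+h,\mathbf1-h)$ or its complement, with equal probability. Add $3p/5$ uniformly chosen elements of the second half. Take $w=-\frac12$ on the first half and $0$ elsewhere. Then (14) gives

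$$p/2-\theta p/5<0.4p+0.016p,$$

so $\theta>0.42$.

**Unsatisfiable case.** Let $S$ be a uniform $k$-subset of the second half, and take $w=0$. Then (14) gives

$$0.8\,\theta p<0.32p+0.016p,$$

so $\theta<0.42$.

Thus $\theta$ decides satisfiability in polynomial time. □

#### A.5.3 Proof for $c<1/2$

Write $c=\frac12-\eta$. Fix an integer $N\ge2/\eta$ and put $\gamma=\eta/(6+4N)$.

**Step 1: Graphs.** Apply Fact 2 with $\varepsilon=\gamma/2$, a sufficiently large $q\ge1/\gamma$, and a sufficiently small $\gamma'$. A formula is mapped to a graph on $p$ vertices with normalized adjacency matrix $G$. Suppose for now that $k=p/q$ is an integer.

In the Yes case, each of the $q$ parts satisfies $\mathbf1_S^\top G\mathbf1_S\ge(1-\gamma)k$. By Cauchy–Schwarz,

$$\|G\mathbf1_S\|^2\ge(1-2\gamma)k. \tag{16}$$

In the No case, $\mathbf1_D^\top G\mathbf1_D\le\gamma k$ for every set $D$ of size $2k$. Let $|S|\le k$, and let $T$ index the $k$ largest entries of $G\mathbf1_S$. These entries sum to at most $\gamma k$, because $S\cup T$ lies in a set of size $2k$. Every other entry is therefore at most $\gamma$. All entries lie in $[0,1]$ and sum to at most $k$, so $\|G\mathbf1_S\|^2\le2\gamma k$. By convexity,

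$$\|Gh\|^2\le2\gamma k\quad\text{for all }h\in[0,1]^p\text{ with }\mathbf1^\top h\le k. \tag{17}$$

Let $J_M$ be the $M\times M$ matrix with all entries $1/M$. Replacing $G$ by $G\otimes J_M$, and $k$ by $Mk$, preserves (16) and (17).

**Step 2: One Instance from $N$ Formulas.** Given $N$ formulas, construct their graphs $G_1,\dots,G_N$. If $q$ does not divide the order of some $G_j$, then formula $j$ is unsatisfiable, and we output the unit vector $e_j$.

Otherwise, use the replacement above to give all graphs the same large order $p$. Set

$$B=\operatorname{diag}(G_1-J_p,\dots,G_N-J_p),\qquad n=Np,\qquad\delta=\frac1{Nq},\qquad k=\frac pq,$$

and arrange that $\xi\le\eta/(2Nq)$. Each $G_i$ is symmetric and doubly stochastic. Hence $\|B\|\le1$, the matrix $B$ annihilates vectors that are constant on blocks, and

$$\|(G_i-J_p)\mathbf1_S\|^2=\|G_i\mathbf1_S\|^2-|S|^2/p.$$

Run the algorithm, let $j$ be a block on which $a$ has the largest mean, and output $e_j$.

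**Step 3: The Output Is Never the Satisfiability Vector.** Suppose that formula $j$ is the only satisfiable one. Let $S$ be a uniformly chosen part of the partition of block $j$. Then $\mathbb E\mathbf1_S$ is constant on blocks, and $\mathbb E\langle v_S,a\rangle\ge0$ by the choice of $j$. By (16) and $1/q\le\gamma$, the left side of (14) is at least $(1-3\gamma)k$.

Take $w=-1$ on block $j$ and $0$ elsewhere. If a $k$-set $T$ has $b$ elements in block $j$, then $\langle v_T,w\rangle=k/N-b$. By (17), $\|B\mathbf1_T\|^2\le b+2N\gamma k$. Dividing (14) by $k$ now gives

$$1-3\gamma\le\frac1N+2N\gamma+(1-2\eta)+\xi Nq.$$

Our choices of $N$, $\gamma$ and $\xi$ turn this into $2\eta\le\frac32\eta$, a contradiction.

We have thus excluded one satisfiability vector for any $N$ formulas in polynomial time. Fact 3 gives P = NP. □
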